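# What Only Information Buys: Exploration Through a Learned Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a state abstraction while acting needs a score for abstractions and an exploration term for abstract states. We show that, for an agent that plans through its current abstraction of a block MDP, regret of order $\sqrt K$ over $K$ episodes determines both. We give an explicit formula that, up to logarithmic factors, bounds the worst-case regret from below for every polynomially decaying exploration term and every rule for selecting the abstraction. The formula is attained by every such term that decays no faster than $1/N$ in the visit count. Confidence widths give the agent regret $\sqrt K$ on a given abstraction, but nearly linear regret on a learned one, and $K^{2/3}$ after the best inflation. The rate $\sqrt K$ requires a term of order $\sqrt K/N$, which is raw information gain. Likewise, the only continuous regulariser of a latent prediction loss that avoids linear regret is Shannon entropy with weight one, which turns the loss into a mutual information. With these two choices, regret is polynomial in the latent problem size and independent of the number of observations.

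## 1 Introduction

Counting visits presupposes a decision about which situations count as the same. If that decision is learned, the counts decide which data are collected, and these data decide whether it is ever revised. An exploration term must then do two jobs. It must estimate the values of the current abstract states, and it must expose the distinctions that they hide.

Reinforcement learning (RL) theory derives its exploration terms from the first job. The result is a confidence width of order $N^{-1/2}$ in the visit count (Azar et al., 2017). Active Inference (AIF) instead adds information gain to reward (Friston et al., 2017). Information gain has order $N^{-1}$, which has long been regarded as too fast a decay (Kolter and Ng, 2009; Bellemare et al., 2016).

Kandemir and Çelikok (2026) ask when information gain is preferable to confidence sets for an agent that acts through an abstraction. Under a fixed reward they find no advantage, and they repair information gain by taking its square root. For learned abstractions, they show that an agent that predicts its own labels can confirm a wrong abstraction forever. They recommend scoring abstractions by value, and they note that they know of no regret guarantee for mutual information. Their comparison of exploration terms, however, holds the abstraction fixed. We study the remaining case.

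> *Which exploration terms, and which scores, give regret of order $\sqrt K$ to an agent that explores through an abstraction that it is still learning?*

We fix one agent, leave its exploration term and its score free, and determine both. Table 1 lists the results. All proofs are in the appendix.

**Table 1.** Worst-case regret of the agent of Section 2.1. Tildes hide polylogarithmic factors in $K$, and constants may depend on $q$ and on the latent problem size. The lower bounds of rows 2–6 hold for every selection rule.

| # | Exploration term | Regret | Result | Status |
|---|---|---|---|---|
| | *Abstraction given* | | | |
| 1 | width $\theta N^{-1/2}$, logarithmic $\theta$ | $\widetilde{\mathcal O}(\sqrt K)$ | Prop. 1 | adapted |
| | *Abstraction learned by mutual information* | | | |
| 2 | width, polylogarithmic $\theta$ | $\widetilde\Theta(K)$ | Cor. 1 | new |
| 3 | width, best $\theta$ | $\widetilde\Theta(K^{2/3})$ | Cor. 1 | new |
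| 4 | $\theta N^{-q}$, $q<1$, best $\theta$ | $\widetilde\Theta(K^{1/(1+q)})$ | Cor. 1 | new |
| 5 | information gain $\theta/N$, best $\theta$ | $\widetilde\Theta(\sqrt K)$ | Thms. 1, 2 | new |
| 6 | $\theta N^{-q}$, $q>1$, every $\theta$ | $\widetilde\Omega(K^{(2q-1)/(3q-1)})$ | Cor. 1 | new |
| | *Abstraction learned with any other regulariser* | | | |
| 7 | every term | $\Omega(K)$ | Thm. 3 | new |

*Raw information gain has the only correct order.* An exploration term fixes how much reward $\Lambda$ the agent spends on an action that looks inferior. An abstract state may hide a minority of observations at which this action is the best one, and a minority that escapes detection costs $K/\Lambda$. The sum $\Lambda+K/\Lambda$ is of order $\sqrt K$ only if the agent spends about $\sqrt K$ at every apparent gap. This forces the order $1/N$ (Theorem 1 and Corollary 2). The square root that calibrates information gain on a given abstraction destroys its rate on a learned one.

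*Mutual information is the only correct score.* Joint-embedding predictive architectures (JEPA) add a regulariser against collapse to a latent prediction loss. With Shannon entropy as the regulariser, the score behaves like a likelihood of the observations in which the unknown emission cancels. Every other continuous regulariser of the label distribution incurs linear regret on some MDP (Theorem 3).

Within this family of agents, information-driven design is thus a consequence of requiring the optimal rate, already under a fixed reward function.

## 2 Episodic Control Under a Learned Abstraction

There are $K\ge2$ episodes of horizon $H$, a finite ground space $\mathcal S$ of arbitrary size, a fixed start state, and action sets $\mathcal A_h$ with $|\mathcal A_h|\le A$. Rewards lie in $\{0,\frac12,1\}$. Randomised rounding reduces rewards in $[0,1]$ to this case. Policies are Markov and may be randomised. We write $V^\pi$ for the value at the start state, $\Delta(\pi):=\max_{\pi'}V^{\pi'}-V^\pi$ for the gap, and $\mathfrak R_K:=\sum_k\Delta(\pi^k)$ for the regret.

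An *abstraction* is a map $\phi:\mathcal S\to\mathcal X$ into $X$ labels. The agent knows a finite candidate set $\Phi$. We put $C:=HXA$.

**Assumption 1 (Realizable block MDP; Du et al., 2019).** For some $\phi^\dagger\in\Phi$, latent kernels $B^*_h$, and emissions $\mathbf A^*_h(\cdot\mid z)$ supported on $\phi^{\dagger-1}(z)$,
$$P^*_h(r,s'\mid s,a)=B^*_h\big(r,\phi^\dagger(s')\mid\phi^\dagger(s),a\big)\,\mathbf A^*_{h+1}\big(s'\mid\phi^\dagger(s')\big).\tag{1}$$

We assume no reachability, no separation, and no model of the emission. For given $H\ge2$, $X\ge3$ and $A\ge2$, let $\mathfrak R^{\sup}_K$ be the supremum of $\mathbb E\mathfrak R_K$ over all such MDPs and all candidate sets with $|\Phi|\le K$.

### 2.1 The Agent

The agent works in epochs. It uses each of the lengths $2,4,8,\dots$ for $E_0:=\lfloor C\log_2(K+1)\rfloor+1$ consecutive epochs and stops after $K$ episodes. There are at most $E:=E_0\log_2K$ epochs, none longer than $K$.

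An *exploration term* is a continuous nonincreasing function $\Psi:[1,\infty)\to(0,\infty)$, which may depend on $K$. Epoch $e$, of length $m=m_e$, has four stages.

1. *Select* $\phi_e\in\Phi$ from the history.
2. *Relabel* all past data by $\phi_e$, and form the empirical abstract MDP on $\phi_e(\mathcal S)$. It has rows $\widehat B_h(r,x'\mid x,a)$ and mean rewards $\widehat r_h(x,a)$. Unvisited rows are uniform.
3. *Plan* counts $N=md$, where $d$ is an occupancy measure of this MDP, to maximise
$$\sum_{h,x,a}\Big(N_h(x,a)\,\widehat r_h(x,a)+\int_1^{1+N_h(x,a)}\Psi(t)\,dt\Big).\tag{2}$$
4. *Act* for $m$ episodes with $\pi_{e,h}(a\mid s)\propto1+N_h(\phi_e(s),a)$.

The plan solves a concave program in at most $C$ variables. Each planned visit to a row earns its estimated reward and the exploration term. The estimates use all data, whereas the counts in Eq. (2) restart in each epoch, since the rows change with the abstraction.

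For a continuous regulariser $\Upsilon$ on the distributions over $\mathcal X$, define the score
$$J_\Upsilon(\phi):=\sum_{h=1}^H\Big(\Upsilon\big(\text{empirical law of }\phi(s_{h+1})\big)-\widehat{\mathbb H}\big(r_h,\phi(s_{h+1})\mid\phi(s_h),a_h\big)\Big),\tag{3}$$
where $\widehat{\mathbb H}$ is empirical conditional entropy, the log-loss of the best latent predictor. For Shannon entropy $\Upsilon=\mathbb H$, we call it the *information score*. It is the empirical mutual information between $\phi(s_{h+1})$ and $(\phi(s_h),a_h)$, less the log-loss of predicting the reward from these variables, summed over $h$.

### 2.2 Exploration Terms

**Definition 1.** Let $\kappa\ge2$. A term $\Psi$ is *regular* if $\Psi(\kappa N)\le\Psi(N)/2$ for all $N\ge1$. It is *slow* if $N\Psi(N)\le\kappa N'\Psi(N')$ for all $1\le N\le N'$.

Regular terms decay at least polynomially, and slow terms decay no faster than $1/N$. Every power $\theta N^{-q}$ with $q>0$ is regular, and it is slow if $q\le1$. Sums of such slow powers, such as Bernstein-type bonuses, have both properties.

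Information gain is the case $q=1$. Consider a Dirichlet law with $Y\ge2$ parameters, each at least one, of total mass $\bar\alpha$. The information that one sample carries about the row, which AIF calls *novelty*, lies between $(Y-1)/(6\bar\alpha)$ and $(Y-1)/(\bar\alpha+1)$ (Kandemir and Çelikok, 2026). Under a uniform prior, the expected novelty of the $N$-th sample, interpolated linearly, therefore lies between $1/(12N)$ and $Y/N$. It is nonincreasing by exchangeability. With a multiple of it as $\Psi$, Eq. (2) is expected reward plus weighted information gain. This is the negative expected free energy of the epoch, without AIF's state term.

## 3 The Regret of an Exploration Term

### 3.1 A Formula

Let $\mathsf N(\Delta):=\min\{N\ge1:\Psi(N)\le\Delta\}$ be the count at which the term stops compensating a gap $\Delta$. Let $\Lambda(\Delta):=\Delta\,\mathsf N(\Delta)$ be the reward spent until then. Define
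$$\mathfrak F_K(\Psi):=\sup_{0<\Delta\le1}\min\Big\{K\Delta,\ \Lambda(\Delta)+\frac K{\Lambda(\Delta)}\Big\}.\tag{4}$$

**Theorem 1 (The regret of an exploration term).** Let $\Psi$ be regular. There is a constant $c$, depending only on $H$, $X$, $A$ and $\kappa$, with the following properties.

- **(a) A lower bound for every selection rule.** However the agent selects $\phi_e$ from its history, $\mathfrak R^{\sup}_K\ge\mathfrak F_K(\Psi)/(c\ln^3K)$.
- **(b) The information score attains it.** Let $\Psi$ also be slow, and let $\phi_e$ maximise $J_{\mathbb H}$. Under Assumption 1, with probability at least $1-\delta$,
$$\mathfrak R_K\le c\big(\ln^2K+\ln(|\Phi|/\delta)\big)\,\mathfrak F_K(\Psi).$$

For slow regular terms, the worst-case regret is therefore $\widetilde\Theta(\mathfrak F_K(\Psi))$. No selection rule, value-based or otherwise, improves on mutual information by more than logarithmic factors.

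The term $K/\Lambda$ has a simple origin. An action that looks worse by $\Delta$ is played about $\mathsf N(\Delta)$ times per epoch. Suppose that it is better by $\Delta$ on a fraction $p$ of the block. This goes unnoticed for $p\approx1/(\Delta^2\mathsf N(\Delta))$, at a loss of $Kp\Delta\approx K/\Lambda(\Delta)$. If the abstraction is known to be correct, only $p=1$ is possible, and a confidence width excludes exactly this case.

### 3.2 Raw Information Gain Has the Right Order

**Corollary 1 (The exponent decides the rate).** Let $\Psi(N)=(n/N)^q$. If $n\notin[1,K]$, then $\mathfrak F_K(\Psi)=K$. Otherwise, up to a factor two,
$$\mathfrak F_K(\Psi)=\begin{cases}n^qK^{1-q}+K/n,&q\le1,\\ n+Kn^{-q/(2q-1)},&q\ge1.\end{cases}$$
The minimum over $n$ has order $K^{1/(1+q)}$ for $q\le1$ and $K^{(2q-1)/(3q-1)}$ for $q\ge1$. It has order $\sqrt K$ only at $q=1$.

The conclusion extends beyond powers.

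**Corollary 2 (Uniqueness).** Let $\Psi$ be regular, and let some selection rule give $\mathfrak R^{\sup}_K\le\rho\sqrt K/(c\ln^3K)$, with $\rho\ge1$ and $c$ as in Theorem 1. Then
$$\frac{\sqrt K}{\rho N}\le\Psi(N)\le\frac{\rho\sqrt K}N\qquad\text{for all }\rho\sqrt K\le N<K/\rho^2 .$$

Regret $\widetilde{\mathcal O}(\sqrt K)$ thus fixes both the shape of the term and its weight, up to logarithmic factors. In the language of AIF, the precision must have order $K^{-1/2}$. This is consistent with the lock-out in Theorem 2 of Kandemir and Çelikok (2026), which occurs at smaller weights.

The constant in Theorem 1(b) is exponential in $H$. For information gain, the bound is polynomial. Let
$$\omega:=2\ln(|\Phi|/\delta)+8HX^2A\ln(K+1).$$

**Theorem 2 (Information suffices).** Let $\lambda/N\le\Psi(N)\le\kappa\lambda/N$ for all $N\ge1$, and let $\phi_e$ maximise $J_{\mathbb H}$. Under Assumption 1, with probability at least $1-\delta$,
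$$\mathfrak R_K=\mathcal O\big(\kappa C^2\lambda\ln^2K+\kappa^2H^6C^2\omega K/\lambda\big).$$
For $\Psi(N)=\lambda/N$ and $\lambda=H^3\sqrt{\omega K}/\ln K$, this is $\mathcal O\big(H^5X^2A^2\sqrt{\omega K}\ln K\big)$.

Expected Dirichlet novelty is covered with $\kappa=36X$. The agent accesses $\Phi$ only through at most $E$ maximisations of the score. It keeps no version space and no emission model.

### 3.3 Where Confidence Widths Fail

In the same agent, a confidence width succeeds when the abstraction is given. Its failure in Theorem 1 is therefore due to learning the abstraction.

**Proposition 1 (Widths on a given abstraction).** Let $\Phi=\{\phi^\dagger\}$ and $\Psi(N)=224H^2\sqrt{\omega/N}$. With probability at least $1-\delta$, $\mathfrak R_K=\mathcal O(H^2C^2\sqrt{\omega K}\ln^2K)$.

The failure also occurs for greedy agents with cumulative counts.

**Proposition 2 (Greedy widths on a learned abstraction).** Let an agent act at step $H$ greedily on the empirical mean reward of each relabelled row plus a nonnegative width. Suppose that unvisited rows have index at least $\frac12$, and that the width is below $\frac12$ from $n_1\ge1$ visits on. If the agent uses at most $n_\Phi$ distinct abstractions and $K\ge32n_\Phi(n_1+1)$, then
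$$\mathfrak R^{\sup}_K\ge\frac K{32n_\Phi(n_1+1)}.$$
The bound with $n_\Phi=1$ also holds if the agent maximises $J_{\mathbb H}$ before every episode and breaks ties in a fixed order.

The widths of UCBVI, Bayes-UCBVI and calibrated AIF, as specified by Kandemir and Çelikok (2026), have $n_1$ polylogarithmic in $K$.

## 4 Scoring the Abstraction

Theorems 1(b) and 2 show that the information score is sufficient. It cannot be replaced within the family of Eq. (3).

**Theorem 3 (Only entropy regularises latent prediction).** Let $\Upsilon$ be continuous, and suppose that $\Upsilon-\mathbb H$ is not constant. There is a block MDP with $X^2$ states and $|\Phi|=2$ on which the agent that maximises $J_\Upsilon$ has $\liminf_{K\to\infty}\mathbb E\mathfrak R_K/K>0$, whatever its exploration terms.

The case $\Upsilon=0$ corresponds to the self-confirming abstraction of Kandemir and Çelikok (2026). The theorem also excludes variance penalties on the labels, and entropy with any weight other than one. Too little weight favours labels that are easy to predict. Too much weight favours labels that encode noise.

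At weight one, the score does have a target that all candidates share. Although each candidate predicts only its own labels, a maximiser defines a model of the ground observations that is at least as likely as the truth (Lemma 2). The agent never constructs this model.

## 5 Conclusion

For an agent that plans through a learned abstraction, regret of order $\sqrt K$ requires raw information gain as the exploration term and mutual information as the regularised prediction score. Together, they achieve it. Confidence widths suffice on a given abstraction and lose a polynomial factor in $K$ on a learned one.

The uniqueness statements concern the agent of Section 2.1, which revises its abstraction polylogarithmically often. They do not cover agents that explore by changing the abstraction optimistically in every episode. GOLF (Jin et al., 2021) is such an agent, and its bound in block MDPs has a smaller polynomial factor than Theorem 2 (Kandemir and Çelikok, 2026, Theorem 5).

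Three questions remain open. We do not know whether Eq. (4) is attained by terms that are not slow, whether the constant in Theorem 1(b) can be polynomial in $H$, or whether Theorem 2 survives when the counts in Eq. (2) are not restarted.

## 6 AI Disclosure

An AI system derived the results and wrote this paper. The proofs have not been refereed or formally verified.

## Appendix A Further Related Work

*Exploration on learned representations.* Rep-UCB (Uehara et al., 2022) and BRIEE (Zhang et al., 2022) combine widths on learned features with uniformly random actions and bound sample complexity. Mhammedi et al. (2023) attain the optimal dependence on accuracy in block MDPs, and arXiv:2612.28975 gives near-optimal sample complexity in low-rank MDPs from a likelihood oracle. The rate $\sqrt K$ itself is known from GOLF. These works analyse particular algorithms. Our contribution is to determine the regret as a function of the exploration term, and to prove that the term and the regulariser are forced.

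*Terms of order $1/N$.* For one step, maximising Eq. (2) with $\Psi(N)=\lambda/N$ is a form of inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Xu and Zeevi (2020) use $1/N$ bonuses with counterfactual counts in contextual bandits. Ménard et al. (2021) use $1/N$ bonuses for tabular reward-free exploration. Levy et al. (2023) plan with a logarithmic barrier on occupancy measures, and Hu et al. (2026) obtain $\sqrt K$ regret from few calls to an offline estimator. Our induction over epoch lengths follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Our hard family hides the better action at one of many contexts, as do the star-number lower bounds of Foster et al. (2021).

*Mutual information as a score.* The link between the mutual information of adjacent class labels and a likelihood goes back to Brown et al. (1992). Rakelly et al. (2021) show that forward information is sufficient for control at the population level, and Liu et al. (2026) study identifiability under an entropy-regularised JEPA objective. Amortila et al. (2024) analyse self-prediction combined with optimism. The martingale step of Lemma 2 is the standard analysis of maximum likelihood (see Agarwal et al., 2020).

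## Appendix B Tools

### B.1 Hellinger Distances

For finite measures, let $\mathsf d(\mu,\nu):=\|\sqrt\mu-\sqrt\nu\|_2$. This metric does not increase under marginalisation, satisfies $\mathsf d^2\le\|\mu-\nu\|_1$, and bounds the total variation between probability measures. Since $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$ pointwise,
$$\langle\mu,f\rangle\le2\langle\nu,f\rangle+2\|f\|_\infty\,\mathsf d^2(\mu,\nu)\qquad(f\ge0).\tag{5}$$

**Lemma 1.** Let two MDPs with a common start state have kernels $P,P'$ and values $V,V'$. Let $g_h(s,a):=\mathsf d(P_h(\cdot\mid s,a),P'_h(\cdot\mid s,a))$. Let $D(\pi)$ be the squared distance between their trajectory laws under $\pi$, and let $d^\pi_h$ be the occupancy of the first. Then

- (i) $\langle d^\pi_h,g_h^2\rangle\le4D(\pi)$ for every $h$;
- (ii) $D(\pi)\le H\sum_h\langle d^\pi_h,g_h^2\rangle$;
- (iii) $|V^\pi-V'^\pi|\le H\sum_h\langle d^\pi_h,\min\{1,g_h\}\rangle$.

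*Proof.* The left side of (i) is $\mathsf d^2(d^\pi_h\otimes P_h,d^\pi_h\otimes P'_h)$. Both measures are within $\sqrt{D(\pi)}$ of $d'^\pi_h\otimes P'_h$.

For (ii) and (iii), consider the hybrids that use $P$ up to step $h$ and $P'$ afterwards. Hybrids $h-1$ and $h$ have squared distance $\langle d^\pi_h,g^2_h\rangle$ and total variation at most $\langle d^\pi_h,\min\{1,g_h\}\rangle$. Apply the triangle inequality, with Cauchy–Schwarz for (ii) and the range $[0,H]$ of the return for (iii). ∎

### B.2 The Information Score Is a Likelihood

Before epoch $e$, let $\widehat\nu_h$ be the empirical law of $\phi^\dagger(s_h)$. Put $q_h:=\sum_z\widehat\nu_h(z)\mathbf A^*_h(\cdot\mid z)$ for $h\ge2$, and let $q_1$ be the point mass at the start state. Let $W_h(\cdot\mid x)$ be $q_h$ conditioned on $\phi_e^{-1}(x)$, and uniform on this block where the conditioning is undefined. The *model* $\widehat{\mathcal M}_e$ is the ground MDP with kernels
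$$\widehat B_h\big(r,\phi_e(s')\mid\phi_e(s),a\big)\,W_{h+1}\big(s'\mid\phi_e(s')\big).$$

We write $\widehat V^\pi_e$, $\widehat\Delta_e(\pi)$ and $\widehat d^\pi_h$ for its values, gaps and occupancies. With $x=\phi_e(s)$, every policy satisfies $\widehat d^\pi_h(s)=\widehat d^\pi_h(x)W_h(s\mid x)$. Its value and label occupancy are those of the policy $\sum_sW_h(s\mid x)\pi_h(\cdot\mid s)$ in the empirical abstract MDP. Let $g_{e,h}$ and $D_e$ be the quantities of Lemma 1 for the true MDP and $\widehat{\mathcal M}_e$.

**Lemma 2.** Let every $\phi_e$ maximise $J_{\mathbb H}$. With probability at least $1-\delta$, $\sum_{j<e}m_jD_e(\pi_j)\le\omega$ for every $e$.

*Proof.* Let $e\ge2$. Consider an observed transition at step $h$, with labels $x,x'$ under $\phi_e$ and $z,z'$ under $\phi^\dagger$. Since $q_{h+1}(s')=\widehat\nu_{h+1}(z')\mathbf A^*_{h+1}(s'\mid z')$, the emission cancels from the likelihood ratio of the model to the truth. The ratio equals
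$$\frac{\widehat B_h(r,x'\mid x,a)\;\widehat\nu_{h+1}(z')}{q_{h+1}(\phi_e^{-1}(x'))\;B^*_h(r,z'\mid z,a)}.$$
Average its logarithm over the past episodes. The numerator contributes $-\widehat{\mathbb H}(r,x'\mid x,a)-\widehat{\mathbb H}(z')$. By Gibbs' inequality, the denominator contributes at least $\widehat{\mathbb H}(x')+\widehat{\mathbb H}(r,z'\mid z,a)$. The sum over $h$ is therefore at least $J_{\mathbb H}(\phi_e)-J_{\mathbb H}(\phi^\dagger)\ge0$.

The model is determined by $\phi_e$ and at most $3HX^2A+HX$ counts in $\{0,\dots,K\}$. It thus belongs to a set $\mathfrak M$ that does not depend on the data and has $2\ln(|\mathfrak M|/\delta)\le\omega$.

Fix a member of $\mathfrak M$. Let $D$ be its squared trajectory distance to the truth and $L_k$ its likelihood ratio after $k$ episodes. The square root of the ratio of episode $k$ has conditional mean $1-D(\pi^k)/2$. Hence $\sqrt{L_k}\exp(\frac12\sum_{i\le k}D(\pi^i))$ is a nonnegative supermartingale. Ville's inequality and a union bound give $\sum_{i\le k}D(\pi^i)\le\omega-\ln L_k$ for all $k$ and all members, with probability at least $1-\delta$. For $\widehat{\mathcal M}_e$ at the start of epoch $e$, we have shown $\ln L_k\ge0$. ∎

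The rest of Appendix B and all of Appendix C work on the event of Lemma 2.

### B.3 Plans

Fix an epoch $e$ of length $m$. Let $\pi^\circ$ be the abstract policy with occupancy $N/m$, and put $\bar N_h(x,a):=1+N_h(x,a)$. Dropping the action from a count means summing over it. Define
$$U_0:=C\max_{1\le N\le K+1}N\Psi(N),\qquad U:=U_0+HC.$$

By first-order optimality in Eq. (2), $\pi^\circ$ is optimal in the empirical abstract MDP for the reward $\widehat r+\Psi(\bar N)$. Since $\sum N\Psi(\bar N)\le U_0$, every ground policy $\pi$ satisfies
$$\sum_{h,x,a}\widehat d^\pi_h(x,a)\Psi(\bar N_h(x,a))+\widehat\Delta_e(\pi^\circ)\le\widehat\Delta_e(\pi)+U_0/m.\tag{6}$$

The played policy $\pi_e$ follows $\pi^\circ$, except that it acts uniformly with probability $|\mathcal A_h|/\bar N_h(x)$. In the model, the two trajectories can therefore be coupled to differ with probability at most
$$\sum_{h,x}\frac{N_h(x)}m\cdot\frac A{\bar N_h(x)}\le\frac Cm.$$
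Define the ground measure $\widehat N_h(s,a):=W_h(s\mid x)\bar N_h(x,a)$. It equals $\widehat N_h(s)\pi_{e,h}(a\mid s)$. The coupling, together with Eq. (6) at an optimal policy of the model, gives
$$\widehat\Delta_e(\pi_e)\le U/m,\qquad\mathsf d^2\big(\widehat N_h,m\widehat d^{\pi_e}_h\big)\le XA+2C\le\omega.\tag{7}$$

**Lemma 3.** Suppose that $m\langle d^{\pi_e}_h,g_{e,h}^2\rangle\le\theta$ for all $h$, with $\theta\ge\omega$. Let $\mathcal M'$ be the true MDP or a later model, and let $g'_h$ be the row distances between $\widehat{\mathcal M}_e$ and $\mathcal M'$. Then $\langle\widehat N_h,g_h'^2\rangle\le36H^2\theta$ for all $h$.

*Proof.* Lemma 1(ii) gives $mD_e(\pi_e)\le H^2\theta$, and Lemma 2 gives $mD_{e'}(\pi_e)\le\omega$ for $e'>e$. The squared distance between $\widehat{\mathcal M}_e$ and $\mathcal M'$ under $\pi_e$ is thus at most $4H^2\theta/m$. Lemma 1(i) gives $m\langle\widehat d^{\pi_e}_h,g_h'^2\rangle\le16H^2\theta$. Apply Eqs. (5) and (7) with $g_h'^2\le2$. ∎

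**Lemma 4.** Let two MDPs have values $V,V'$ and gaps $\Delta,\Delta'$. If $|V^\pi-V'^\pi|\le\Delta(\pi)/4+\sigma$ for all $\pi$, then $\frac34\Delta(\pi)-2\sigma\le\Delta'(\pi)\le\frac54\Delta(\pi)+2\sigma$.

*Proof.* With $V^*=\max_\pi V^\pi$, we have $V^*-\frac54\Delta(\pi)-\sigma\le V'^\pi\le V^*-\frac34\Delta(\pi)+\sigma$. In particular, $|\max_\pi V'^\pi-V^*|\le\sigma$. Subtracting gives the claim. ∎

We call a model *$\sigma$-accurate* if the hypothesis of Lemma 4 holds with the true MDP first and the model second. By Eq. (7), an epoch with a $\sigma$-accurate model has
$$\Delta(\pi_e)\le\tfrac43(U/m+2\sigma).\tag{8}$$

*Settled epochs.* An epoch of length $m$ is *settled* if, for every step $h$, true latent state $z$ and action $a$,
$$m\,d^{\pi_e}_h(z,a)\le1+\textstyle\sum_jm\,d^{\pi_j}_h(z,a),\tag{9}$$
where $j$ runs over the earlier epochs of the same length. A completed epoch that is not settled more than doubles one of the at most $C$ right-hand sides, and these lie in $[1,K+1]$. Since $E_0>C\log_2(K+1)$, every length whose $E_0$ epochs are completed has a settled epoch.

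## Appendix C Proofs of the Upper Bounds of Section 3

### C.1 From Coverage to Regret

Let $\Gamma_h(\pi):=\sum_{x,a}\widehat d^\pi_h(x,a)/\bar N_h(x,a)$ and $\Gamma:=\sum_h\Gamma_h$.

**Proposition 3.** Suppose that, for some $\lambda>0$ and $L\ge C$, the plan of every epoch satisfies
$$\Gamma(\pi)\le\widehat\Delta_e(\pi)/\lambda+L/m_e\qquad\text{for all }\pi.\tag{10}$$
Then $\mathfrak R_K=\mathcal O\big(E(U+\lambda L)+H^6L^2\omega K/\lambda\big)$.

*Proof.* We may assume $\lambda\ge2$, since otherwise the bound exceeds $HK$. Let $m_0\ge2$ be the largest power of two that is at most $\lambda L/H$. The epochs of length at most $m_0$ cost at most $2E_0m_0H\le2E\lambda L$. Suppose that longer epochs occur.

*Step 1: short epochs make all later models roughly correct.* In an epoch of length $m_0$, Eq. (10) gives $\Gamma\le2L/m_0$. Apply this to a policy $\pi$ modified to play $a$ at step $h$. It yields
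$$\widehat d^\pi_h(x)\le\frac{2L}{m_0}\bar N_h(x,a),\qquad\text{hence}\qquad\widehat d^\pi_h(s,a)\le\frac{2L}{m_0}\widehat N_h(s,a).\tag{11}$$
For $\pi=\pi^\circ$, we get $\bar N_h(x)\le A+2L\bar N_h(x,a)\le3L\bar N_h(x,a)$. In all epochs of length $m_0$, every action therefore has probability at least $1/(3L)$ at every state.

Let $e$ be a settled epoch of length $m_0$. Given $\phi^\dagger(s_h)=z$, the law of $s_h$ does not depend on the policy. Let $G_h(z)\le2$ be the mean of $\max_ag_{e,h}^2(s_h,a)$ under this law. Summing Eq. (9) over the actions gives
$$m_0\langle d^{\pi_e}_h,g^2_{e,h}\rangle\le2XA+\sum_jm_0\sum_zd^{\pi_j}_h(z)G_h(z)\le2XA+3L\sum_jm_0\langle d^{\pi_j}_h,g^2_{e,h}\rangle\le13L\omega.$$
The last step uses Lemmas 1(i) and 2.

Now combine Lemma 3, Eq. (11) and Lemma 1(ii). Under every policy, $\widehat{\mathcal M}_e$ is within squared distance $936H^4L^2\omega/m_0$ of the true MDP and of every later model. By the triangle inequality and $m_0>\lambda L/(2H)$, every epoch $e'$ longer than $m_0$ satisfies
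$$\sup_\pi D_{e'}(\pi)\le\eta:=2^{13}H^5L\omega/\lambda.\tag{12}$$

*Step 2: planned visits mostly take place.* Now let $e$ be any epoch of length $m>m_0$, and let $e'>e$. Define
$$Z_h:=\{s:m\,d^{\pi_e}_h(s)<\widehat N_h(s)/4\}.$$
Eqs. (7) and (12), and $m\eta\ge\omega$, give
$$\widehat N_h(Z_h)\le4\,\mathsf d^2\big(\widehat N_h,m\,d^{\pi_e}_h\big)\le8(\omega+m\eta)\le16m\eta.$$
Since $\widehat d^\pi_h(x)\le\Gamma_h(\pi)\bar N_h(x)$ for every label, $\widehat d^\pi_h(Z_h)\le16m\eta\,\Gamma_h(\pi)$.

Outside $Z_h$, we have $\widehat N_h(s,a)\le4m\,d^{\pi_e}_h(s,a)$, because both measures have the action law $\pi_e$. Write $g=g_{e',h}$ and $u:=\lambda/(32H)$. Using $g\le u/\bar N_h+\bar N_hg^2/(4u)$ and $\widehat d^\pi_h(s,a)\le W_h(s\mid x)$, and then Lemmas 1(i) and 2,
$$\sum_{s\notin Z_h,\,a}\widehat d^\pi_h(s,a)g(s,a)\le u\Gamma_h(\pi)+\frac mu\langle d^{\pi_e}_h,g^2\rangle\le u\Gamma_h(\pi)+\frac{4\omega}u.$$
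Eqs. (5) and (12) transfer these two bounds to the true occupancy:
$$\langle d^\pi_h,\min\{1,g\}\rangle\le2(16m\eta+u)\Gamma_h(\pi)+8\omega/u+2\eta.$$

Let $m\le m^*:=\lambda/(512H\eta)$, so that $16m\eta\le u$. Lemma 1(iii) and Eq. (10) then give
$$|V^\pi-\widehat V^\pi_{e'}|\le\frac\lambda8\Gamma(\pi)+3H^2\eta\le\frac18\widehat\Delta_e(\pi)+\frac{\lambda L}{4m}.$$
By Lemma 4, if $\widehat{\mathcal M}_e$ is $\sigma$-accurate, then every later model is $(\sigma/4+\lambda L/(4m))$-accurate.

*Step 3: induction over the lengths.* Consider the statement that all epochs of length at least $m$ have $(2\lambda L/m)$-accurate models. It holds for $m=2m_0$, since $\lambda L/m_0\ge H$. By Step 2, it passes from $m$ to $2m$ whenever $m\le m^*$. An epoch of length $m>m_0$ thus has a $\sigma$-accurate model with $\sigma=2\lambda L/\min\{m,m^*\}$.

Summing Eq. (8) over the episodes gives $\mathcal O(EU+E\lambda L+K\lambda L/m^*)$. Finally, $\lambda L/m^*=2^{22}H^6L^2\omega/\lambda$. ∎

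### C.2 Proof of Theorem 2

The claim is trivial for $\lambda<H$. Otherwise $U_0\le\kappa C\lambda$ and $U\le2\kappa C\lambda$. Since $\Psi(\bar N)\ge\lambda/\bar N$, Eq. (6) gives Eq. (10) with $L=\kappa C$. Apply Proposition 3 with $E=\mathcal O(C\ln^2K)$. ∎

### C.3 Proof of Theorem 1(b)

Here $c_1$ and $c_2$ depend only on $H,X,A,\kappa$. Write $\mathfrak F=\mathfrak F_K(\Psi)$ and $n=\mathsf N(1)$. We may assume $\mathfrak F<K$.

Taking $\Delta=1$ in Eq. (4) gives $n+K/n\le\mathfrak F$. Hence $n>1$, and $\Psi(n)=1$ by continuity. Every $\Delta<\min\{1,\Psi(K)\}$ has $\mathsf N(\Delta)>K$, and thus $K\Delta\le\mathfrak F$. It follows that $K\Psi(K)\le\mathfrak F$. Since $\Psi$ is slow, $U_0\le2\kappa C\mathfrak F$.

It remains to establish Eq. (10). Iterating regularity shows that, for $t\ge1$,
$$\Psi(N)\le t\,\Psi(N')\quad\Longrightarrow\quad N'\le\kappa^{1+\log_2t}N.\tag{13}$$

*One label.* Let $\gamma\in[0,H]$ be the optimality gap of action $a$ at $(h,x)$ in the empirical abstract MDP. We claim
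$$\min\{1+N_h(x),\ n/\gamma\}\le c_1\bar N_h(x,a).\tag{14}$$
This is trivial if $N_h(x)=0$. Otherwise, compare $\pi^\circ$ with the policy that follows it but, on reaching $x$ at step $h$, plays $a$ and then maximises the empirical reward. The optimality of $\pi^\circ$ for $\widehat r+\Psi(\bar N)$ gives
$$\Psi(\bar N_h(x,a))\le\gamma+\textstyle\sum_jp_j\Psi(\bar N_j).$$
Here $j$ runs over the at most $C$ rows at steps from $h$ on, and $p_j$ is the probability that $\pi^\circ$ visits row $j$ given $x_h=x$.

Since $\bar N_j\ge1+p_jN_h(x)\ge p_j(1+N_h(x))$ and $\Psi$ is slow,
$$p_j\Psi(\bar N_j)\le p_j\Psi(1+p_jN_h(x))\le\kappa\Psi(1+N_h(x)).$$
Write $\bar N=\bar N_h(x,a)$. One of three cases holds.

- $\Psi(\bar N)\le2\kappa C\,\Psi(1+N_h(x))$. Then Eq. (13) gives Eq. (14).
- $\Psi(\bar N)\le2\gamma$ and $\bar N\ge n$. Then $n=n\Psi(n)\le\kappa\bar N\Psi(\bar N)\le2\kappa\gamma\bar N$.
- $\Psi(\bar N)\le2\gamma$ and $\bar N<n$. Then $\gamma>\frac12$ and $\Psi(\bar N)\le2H\Psi(n)$, so Eq. (13) bounds $n/\gamma\le2n$ by a constant times $\bar N$.

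*All labels.* Fix $\pi$, and let $\mu:=\min\{m,n/\widehat\Delta_e(\pi)\}$ and $c_2:=c_1XA$. We show by induction on $h$ that $\mu\,\widehat d^\pi_h(x,a)\le c_2^h\bar N_h(x,a)$.

The performance-difference identity gives $\gamma\,\widehat d^\pi_h(x,a)\le\widehat\Delta_e(\pi)$, hence $\mu\,\widehat d^\pi_h(x,a)\le n/\gamma$. The flow equations and the induction hypothesis give
$$\mu\,\widehat d^\pi_h(x)\le c_2^{h-1}\big(XA+N_h(x)\big).$$
For $h=1$, this holds because $\mu\le m$. Eq. (14) completes the induction step.

With $L:=Cc_2^H$, we obtain $\Gamma(\pi)\le L/\mu\le L/m+L\widehat\Delta_e(\pi)/n$. This is Eq. (10) with $\lambda=n/L$. Proposition 3 bounds the regret by a constant times $(\mathfrak F+n)\ln^2K+\omega K/n$, which proves the claim. ∎

### C.4 Proof of Proposition 1

All models use $\phi^\dagger$, so all row distances depend on the state only through its label. In a settled epoch $e$ of length $m$, Eq. (9) and Lemmas 1(i) and 2 therefore give
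$$m\langle d^{\pi_e}_h,g^2_{e,h}\rangle\le2XA+4\omega\le5\omega.$$
By Lemma 3, $g'_h(x,a)\le14H\sqrt{\omega/\bar N_h(x,a)}=\Psi(\bar N_h(x,a))/(16H)$. Lemma 1(iii) and Eq. (6) yield
$$|\widehat V^\pi_e-V'^\pi|\le\tfrac1{16}\big(\widehat\Delta_e(\pi)+U/m\big),$$
where $V'$ belongs to the true MDP or to any later model.

Lemma 4, with $\widehat{\mathcal M}_e$ first, gives $\widehat\Delta_e(\pi)\le\frac43\Delta(\pi)+U/(6m)$. By the triangle inequality, all later models are $(U/m)$-accurate. By Eq. (8), each epoch of length $2m$ costs $\mathcal O(U)$. Each epoch of length $2$ costs at most $2H\le2U$. Hence $\mathfrak R_K=\mathcal O(EU)$, where $U=\mathcal O(CH^2\sqrt{\omega K})$. ∎

## Appendix D Proofs of the Lower Bounds of Section 3

*The instances.* Let $\mathcal S=\{s_0,u_1,\dots,u_n\}$. The steps before $H$ have one action and no reward. The state stays at $s_0$ until step $H-1$, which leads to a uniformly random $u_i$. Step $H$ has two actions, $a$ and $b$, both leading to $s_0$.

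In $\mathcal M_0$, action $a$ pays $\frac12$ and action $b$ pays a Bernoulli reward with mean $\frac12-\Delta$. In $\mathcal M_i$, the mean of $b$ at $u_i$ is instead $\frac12+\Delta$.

The abstraction $\phi_i$ has three blocks: $\{s_0\}$, $\{u_i\}$, and the *large block* of all other states. Let $\Phi=\{\phi_1,\dots,\phi_n\}$. Both $\mathcal M_0$ and $\mathcal M_i$ satisfy Assumption 1 with $\phi^\dagger=\phi_i$.

### D.1 Proof of Theorem 1(a)

Write $R=\mathfrak R^{\sup}_K$, and let $\gtrsim$ hide constants that depend only on $H,X,A,\kappa$. The class contains the two-armed Bernoulli bandits, whose minimax regret is $\Omega(\sqrt K)$ (Auer et al., 2002). Hence
$$R\gtrsim\sqrt K,\tag{15}$$
and we may assume $K\ge100$. Regularity gives $\mathsf N(\Delta/2)\le\kappa\mathsf N(\Delta)$.

Let $\ell:=8\ln(8K^2)$. The largest gap at which $\Psi$ fails to be a confidence width is
$$\Delta_\circ:=\sup\{\Delta\in(0,\tfrac14]:\mathsf N(\Delta)\le\ell/\Delta^2\},\qquad\sup\emptyset:=0.$$
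In Steps 1–5, fix a positive $\Delta\in[\Delta_\circ,\frac14]$, and let $100\le n\le K$.

On the large block of $\phi_e$, let $p_e$ be the probability of playing $b$, and let $\widehat\Delta_e$ be the estimated mean of $a$ minus that of $b$. The estimated mean of $a$ is $\frac12$, whether or not its row has been visited. Let $w_e$ be the estimated probability of reaching this block, and put $\Sigma_e:=\sum_{j<e}m_jp_j$.

*Step 1: a good event under $\mathcal M_0$.* Each of the following fails with probability at most $\frac18$.

- After every $k\ge2$ episodes, no $u_i$ has occurred more than $k/2$ times. The failure probability is at most $\sum_{k\ge2}2^kn^{-\lfloor k/2\rfloor}=12/(n-4)$.
- For all $i$ and $t\le K$, the mean of the first $t$ rewards of $b$ outside $u_i$ is within $\sqrt{\ell/(8t)}$ of $\frac12-\Delta$. This follows from Hoeffding's inequality and a union bound.
- For all $i$ and $e$, action $b$ is played outside $u_i$ at least $\Sigma_e/4-\ell/8$ times before epoch $e$. Indeed, let $Y_k$ indicate such a play, with conditional mean $y_k$. In epoch $j$, $y_k\ge p_j(n-2)/n\ge p_j/2$. The process $\exp\sum_k(y_k/2-Y_k)$ is a supermartingale, so Ville's inequality bounds the failure probability by $ne^{-\ell/8}$.

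Their intersection $\mathcal G$ has probability at least $\frac12$. On $\mathcal G$, whichever abstractions are selected, every $e\ge2$ satisfies
$$w_e\ge\tfrac12,\qquad|\widehat\Delta_e-\Delta|\le\sqrt{\ell/\Sigma_e}.\tag{16}$$
The second bound is trivial if $\Sigma_e<\ell$. Otherwise the row has at least $\Sigma_e/8$ samples.

*Step 2: the plan.* On the large block, the plan splits $m_ew_e$ into $N_a+N_b$. With $\bar N=1+N$, we have $p_e=\bar N_b/(2+m_ew_e)$. Hence $m_ep_e\ge\bar N_b/2$ always, and $m_ep_e\le2\bar N_b$ under Eq. (16).

If $N_b>0$, optimality gives $\Psi(\bar N_b)\ge\widehat\Delta_e+\Psi(\bar N_a)>\widehat\Delta_e$. Therefore $\bar N_b\le\mathsf N(\widehat\Delta_e)$ whenever $\widehat\Delta_e>0$.

If $\bar N_a\ge\kappa\bar N_b$, then $N_a>0$, and optimality gives $\Psi(\bar N_b)\le\widehat\Delta_e+\Psi(\bar N_a)\le\widehat\Delta_e+\Psi(\bar N_b)/2$. Otherwise $\bar N_b\ge m_ew_e/(1+\kappa)$. Under Eq. (16), we thus have
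$$\Psi(\bar N_b)\le2\widehat\Delta_e\qquad\text{or}\qquad\bar N_b\ge m_e/(3\kappa).\tag{17}$$

*Step 3: the estimate becomes accurate early.* Work on $\mathcal G$. Call an epoch *early* if $\Sigma_e<4\ell/\Delta^2$. The early epochs form an initial segment. Each completed early epoch is of one of three kinds.

1. $\Sigma_e<576\ell$. Every completed epoch adds at least $\frac12$ to $\Sigma$, so there are $\mathcal O(\ln K)$ such epochs.
2. $\Sigma_e\ge576\ell$, and the first alternative of Eq. (17) holds. Put $\Delta':=6\sqrt{\ell/\Sigma_e}$, which lies in $(\Delta_\circ,\frac14]$. Eq. (16) gives $2\widehat\Delta_e\le\Delta'$. Hence $\bar N_b\ge\mathsf N(\Delta')>\ell/\Delta'^2=\Sigma_e/36$, and $\Sigma$ grows by a factor of at least $73/72$. Since $\Sigma\le K$, there are $\mathcal O(\ln K)$ such epochs.
3. $\Sigma_e\ge576\ell$, and the second alternative holds. Then $\Sigma_{e+1}\ge m_e/(6\kappa)$. If $m_e\ge24\kappa\ell/\Delta^2$, this is the last early epoch.

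Thus only $\mathcal O(\ln K)=\mathcal O(E_0)$ early epochs have length at least $24\kappa\ell/\Delta^2$, and they span $\mathcal O(1)$ distinct lengths. Every early epoch therefore has length $\mathcal O(\kappa\ell/\Delta^2)$. Together they contain at most $k_\circ:=c_3E\ell/\Delta^2$ episodes, where $c_3\ge1$ depends only on $\kappa$.

In every later epoch, Eq. (16) gives $\widehat\Delta_e\in[\Delta/2,3\Delta/2]$. By Step 2 and regularity,
$$\min\{m_e/(3\kappa),\ \mathsf N(\Delta)/\kappa^2\}\le\bar N_b\le\kappa\,\mathsf N(\Delta).\tag{18}$$

*Step 4: the cost of exploring.* We claim
$$R\gtrsim\min\{K\Delta,\Lambda(\Delta)\}/(E\ell).\tag{19}$$
If $k_\circ>K/2$, then $K\Delta\lesssim\sqrt{KE\ell}$, and Eq. (15) suffices.

Otherwise take $n=100$. No epoch is longer than $\max\{2,2K/E_0\}\le K/4$. On $\mathcal G$, at least $K/4$ episodes therefore belong to epochs that are not early. In each of them, Eq. (18) gives $p_e\gtrsim\min\{1,\mathsf N(\Delta)/K\}$, and the regret on $\mathcal M_0$ is at least $p_e\Delta/2$. This proves Eq. (19).

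*Step 5: the cost of a hidden state.* We claim
$$R\gtrsim\frac KE\min\Big\{\frac\Delta\ell,\frac1{\Lambda(\Delta)}\Big\}.\tag{20}$$
Let $N^*:=k_\circ+2\kappa E\,\mathsf N(\Delta)$. On $\mathcal G$, the probabilities $p_e$, summed over all episodes, total at most $N^*$.

Suppose first that $N^*>K/45$. Then $\Delta\lesssim\sqrt{E\ell/K}$ or $\mathsf N(\Delta)\gtrsim K/E$. The minimum in Eq. (20) is at most $\Delta/\ell$, and at most the geometric mean $(\ell\,\mathsf N(\Delta))^{-1/2}$ of its two arguments. In both cases Eq. (15) suffices.

Otherwise take $n:=\lceil704\Delta^2N^*\rceil$, which lies between $\max\{100,4E\}$ and $K$. Let $\mathcal E_i$ be the event that $\phi_i$ is never selected and the total above is at most $N^*$. At most $E$ abstractions are selected, so some $i$ has
$$\mathbb P_0(\mathcal E_i)\ge\tfrac12-E/n\ge\tfrac14.$$

Modify the agent to play $a$ forever, starting with the first episode whose abstraction or policy would violate $\mathcal E_i$. This changes the probability of $\mathcal E_i$ in neither MDP. The modified agent plays $b$ at $u_i$ at most $N^*/n$ times in expectation. Each such play contributes
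$$D_{\mathrm{KL}}\big(\mathrm{Ber}(\tfrac12-\Delta)\,\|\,\mathrm{Ber}(\tfrac12+\Delta)\big)\le22\Delta^2$$
to the divergence between $\mathcal M_0$ and $\mathcal M_i$, and nothing else contributes. By Pinsker's inequality, their total variation is at most $\sqrt{11\Delta^2N^*/n}\le\frac18$. Hence $\mathbb P_i(\mathcal E_i)\ge\frac18$.

On $\mathcal E_i$, the state $u_i$ always lies in the large block, and the regret on $\mathcal M_i$ is at least $(K-N^*)\Delta/n$. Therefore $R\gtrsim K/(N^*\Delta)$, which gives Eq. (20).

*Step 6: all gaps.* Let $f(\Delta)$ be the minimum in Eq. (4). Since
$$f(\Delta)\le\min\{K\Delta,\Lambda(\Delta)\}+K\min\{\Delta,1/\Lambda(\Delta)\},$$
Eqs. (19) and (20) give $R\gtrsim f(\Delta)/(E\ell)$ for positive $\Delta\in[\Delta_\circ,\frac14]$. For $\Delta>\frac14$, regularity gives $f(\Delta)\lesssim f(\frac14)$.

For $\Delta<\Delta_\circ$, we have $f(\Delta)\le K\Delta_\circ$. Since $\mathsf N$ is nonincreasing, $\mathsf N(\Delta_\circ)\le\ell/\Delta_\circ^2$. Eq. (20) at $\Delta_\circ$ then gives $R\gtrsim K\Delta_\circ/(E\ell)$. Finally, $E\ell\lesssim\ln^3K$. ∎

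### D.2 Proofs of Corollaries 1 and 2

*Corollary 1.* If $n\notin[1,K]$, take $\Delta=1$ in Eq. (4). Otherwise $\Lambda(\Delta)=n\Delta^{1-1/q}$ on $(0,1]$. The value $\mathfrak F_K$ lies between the maximum and the sum of
$$\sup_\Delta\min\{K\Delta,\Lambda(\Delta)\}\qquad\text{and}\qquad K\sup_\Delta\min\{\Delta,1/\Lambda(\Delta)\}.$$
For $q\le1$, these suprema are attained at $\Delta=(n/K)^q$ and $\Delta=1$. For $q\ge1$, they are attained at $\Delta=1$ and $\Delta=n^{-q/(2q-1)}$. Balancing the two terms gives the minima. ∎

*Corollary 2.* Theorem 1(a) gives $\mathfrak F_K\le\rho\sqrt K$. For every $\Delta\in(\rho/\sqrt K,1]$, Eq. (4) then forces $\sqrt K/\rho<\Lambda(\Delta)<\rho\sqrt K$. At $\Delta=\rho\sqrt K/N$, this gives $\mathsf N(\Delta)<N$ and hence $\Psi(N)\le\Delta$. At $\Delta=\sqrt K/(\rho N)$, it gives $\mathsf N(\Delta)>N$ and hence $\Psi(N)>\Delta$. Both values of $\Delta$ lie in the interval for the stated range of $N$. ∎

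### D.3 Proof of Proposition 2

Take $\Delta=\frac12$ and $n=2n_\Phi(n_1+1)$. On $\mathcal M_0$, action $b$ pays zero, and the index of $a$ is at least $\frac12$. Under each abstraction, $b$ is therefore played on the large block at most $n_1$ times. Including the isolated states, $b$ is tried at no more than $n/2$ distinct states.

Hence, for some $i$, action $b$ is never tried at $u_i$ with probability at least $\frac12$. On this event, the interactions with $\mathcal M_0$ and $\mathcal M_i$ coincide. Since $K\ge16n$, Chebyshev's inequality shows that $u_i$ occurs at least $K/(2n)$ times with probability at least $\frac34$. Both events hold with probability at least $\frac14$, and each play of $a$ at $u_i$ costs $\frac12$ in $\mathcal M_i$. The expected regret is thus at least $K/(16n)$.

The argument limits the number of abstractions only on $\mathcal M_0$. There, every candidate has $J_{\mathbb H}=0$ on all data, so a fixed tie order selects a single abstraction. ∎

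## Appendix E Proof for Section 4

*Proof of Theorem 3.* Let $\chi:=\Upsilon-\mathbb H$. Since $\chi$ is continuous and not constant, there are laws $p,q$ on $\mathcal X=\{1,\dots,X\}$ with $\chi(q)>\chi(p)$ and $0<p(1)<1$. Choose $\epsilon\in(0,\frac14]$ with $4\epsilon^2<\chi(q)-\chi(p)$.

*The instance.* Let $\mathcal S=\mathcal X^2$, $\phi^\dagger(i,j)=i$, $\psi(i,j)=j$ and $\Phi=\{\phi^\dagger,\psi\}$. The steps before $H$ have one action and no reward. Every state of a trajectory is $(1,1)$, except that $s_H\sim p\otimes q$.

At step $H$, two actions pay Bernoulli rewards with means $\frac12\pm\epsilon$. The first is the better one if $i=1$, and the second otherwise. This is a block MDP for $\phi^\dagger$. Since $i$ and $j$ are independent, every policy that acts through $\psi$ has gap at least $2\epsilon\min\{p(1),1-p(1)\}$.

*The scores.* Let $\widehat p$ and $\widehat q$ be the empirical laws of the two coordinates of $s_H$ after $k$ episodes. Only steps $H-1$ and $H$ distinguish the candidates. Since $\widehat{\mathbb H}(r_H\mid\psi(s_H),a_H)\le\ln2$,
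$$J_\Upsilon(\psi)-J_\Upsilon(\phi^\dagger)\ge\chi(\widehat q)-\chi(\widehat p)-\ln2+\widehat{\mathbb H}\big(r_H\mid\phi^\dagger(s_H),a_H\big).$$

Draw the states $s_H$, and an i.i.d. reward sequence for each row $(i,a)$, in advance. Every row has entropy $h_\epsilon\ge\ln2-4\epsilon^2$. Let $\widehat h_{i,a,t}$ be the empirical entropy of the first $t$ rewards of a row. Whatever the agent does,
$$\widehat{\mathbb H}\big(r_H\mid\phi^\dagger(s_H),a_H\big)\ge h_\epsilon-\frac1k\sum_{i,a}\max_{t\le k}t\,\big|\widehat h_{i,a,t}-h_\epsilon\big|.$$
By the strong law of large numbers, the last term tends to zero and $(\widehat p,\widehat q)\to(p,q)$ almost surely. Hence there is an almost surely finite $k_0$, determined by the tables alone, such that $\psi$ is the unique maximiser after every $k\ge k_0$ episodes.

*Regret.* The epoch that contains episode $k_0$ ends by episode $3k_0+2$, and every later epoch acts through $\psi$. Fatou's lemma gives
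$$\liminf_{K\to\infty}\mathbb E\mathfrak R_K/K\ge2\epsilon\min\{p(1),1-p(1)\}>0.\qquad∎$$
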